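# Operator Splitting Value Iteration with an Empirical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples a learned model needs for Operator Splitting Value Iteration (OS-VI) to converge globally. Let $H=1/(1-\gamma)$, and let the model be the empirical distribution of $m$ next states per state-action pair. The existing guarantee requires $m\gtrsim nH^2$ in an MDP with $n$ states. For Policy Evaluation, we show that the threshold is $\Theta(H\log n)$. For Control, we show that $\tilde O(H^2)$ samples suffice: one fixed model gives convergence to the exact optimal value function at rate $\tilde O(H/\sqrt m)$, from every initial function. The second factor of $H$ is necessary, since OS-VI for Control can diverge with $m$ of order $H^2/\log^2H$.

## 1 Introduction

Suppose that the dynamics $P$ of a discounted MDP are expensive to apply, and that we build a cheap model $\hat P$ by drawing $m$ next states for each state-action pair. Planning in $\hat P$ alone gives a biased answer. The OS-VI algorithm of Rakhsha et al. (2022) removes the bias by planning in $\hat P$ repeatedly, with one query to $P$ between plans to correct the reward. *How large must $m$ be for this iteration to converge?*

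Their supremum-norm analysis gives the effective discount factor $\gamma'=\gamma H\|P-\hat P\|_\infty$. If the rows of $P$ are spread evenly over $n$ states, the model error is of order $\min\{1,\sqrt{n/m}\}$, so $\gamma'<1$ requires $m\gtrsim nH^2$. Such a model is as dense as $P$. Their weighted analysis uses $\chi^2(P\|\hat P)$, which is infinite when the sample misses a possible next state.

This paper shows that the unmodified algorithm converges long before the model is accurate in either sense. For Policy Evaluation (PE), the worst-case rate is $\Theta(\sqrt{H\log n/m})$ (Section 3.1). For Control, the rate is $\tilde O(H/\sqrt m)$ (Section 3.2), and nearly $H^2$ samples are necessary for global convergence (Section 3.3). The two problems therefore have different thresholds, although their existing guarantees have the same form.

The main difficulty is that the same samples are reused forever. The iterates depend on the samples, and in Control so do the policies, so the algorithm may overfit its model. We rule this out by a compression argument when $m$ is somewhat larger than $H^2$. For smaller $m$, we construct an MDP in which it happens.

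## 2 From approximate models to empirical models

We consider a finite MDP with $n$ states and $N$ state-action pairs. The available actions may depend on the state. We view $P$ as an $N\times n$ matrix with rows $P_z$, and write $V^*(r,P)$ for the optimal value function with reward $r$. Throughout, $\|\cdot\|$ is the supremum norm, and $c,C$ denote positive universal constants.

### 2.1 Operator splitting value iteration

OS-VI for Control iterates the Varga optimality operator $S^*V=V^*(r+\gamma(P-\hat P)V,\hat P)$, which fixes $V^*=V^*(r,P)$. Thus $V_k=S^*V_{k-1}$ is the unique solution of
$$V_k(x)=\max_a\big\{r+\gamma\hat PV_k+\gamma(P-\hat P)V_{k-1}\big\}(x,a).\tag{2.1}$$
In PE, a deterministic policy $\pi$ selects the action. The error $V_k-V^\pi$ is then multiplied at each iteration by
$$G^\pi=(I-\gamma\hat P^\pi)^{-1}\gamma(P^\pi-\hat P^\pi).$$
We say that OS-VI *converges globally* if it converges to the true value function from every $V_0$. In PE, this means that the spectral radius $\rho(G^\pi)$ is less than one.

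### 2.2 The empirical model

Each row $\hat P_z$ is the empirical distribution of $m$ samples from $P_z$. All samples are independent and are drawn once. The MDP, and the policy in PE, are fixed beforehand.

An example shows why Control cannot be handled by bounding $G^\pi$ for all $\pi$. Let the reward be zero. A state $x$ moves uniformly to one of $10m$ states, each of which can either return to $x$ or enter an absorbing state. Let $\pi$ return exactly from the sampled states, which form a fraction $b\le1/10$. Then $G^\pi$ has the eigenvalue $-\gamma^2(1-b)/(1-\gamma^2)$, whose modulus exceeds one for $\gamma\ge3/4$. So for every $m$ there is an MDP in which, whatever the samples, OS-VI diverges when evaluating some optimal policy.

**Remark.** Variance-reduced value iteration also combines exact queries with samples. It draws fresh samples (Sidford et al., 2018; Jin et al., 2024), or adds noise so that samples can be reused for a prescribed number of rounds (Jin et al., 2025). Our question concerns the stability of one fixed map. Appendix C compares these results and credits the tools we use.

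## 3 Convergence analysis with an empirical model

### 3.1 Convergence for policy evaluation

**Theorem 1.** *Fix a policy $\pi$ and $\delta\in(0,1)$, and let $\lambda=C\sqrt{H\log(2n/\delta)/m}$. If $\lambda\le1$, then $\rho(G^\pi)\le\lambda$ with probability at least $1-\delta$.*

This rate is sharp, including the logarithm.

**Proposition 2.** *Let $\gamma\ge7/8$ and let $n$ exceed a universal constant. There is an $n$-state Markov chain such that, for every $m$, with probability at least $0.99$,*
$$\rho(G^\pi)\ge\min\Big\{2,\ \tfrac1{12}\sqrt{H\log n/m}\Big\}.$$

### 3.2 Convergence for control

We now state the main result.

**Theorem 3.** *Let $\delta\in(0,1)$ and $K=\lceil\log_2(2Nm)\rceil$. Define the effective discount factor*
$$\lambda=CH\sqrt{\frac{K^2+\log(1/\delta)}{m}},$$
*and assume that $\lambda<1$. OS-VI for Control satisfies the following.*

*(a) With probability at least $1-\delta$, simultaneously for all $V_0$ and all $k\ge0$,*
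$$\|V_k-V^*\|\le m^{K/2}\lambda^k\|V_0-V^*\|.$$

*(b) If $V_0$ is fixed before sampling, then with probability at least $1-\delta$, for all $k\ge0$,*
$$\|V_k-V^*\|\le\lambda^k\|V_0-V^*\|.$$

For constant $\delta$, a model with $O(H^2\log^2(2NH))$ samples per pair gives rate $1/2$. This number does not depend on the target accuracy, the reward, or the action gaps. In particular, the theorem covers the example of Section 2.2. At rate $1/2$, the prefactor in (a) costs $O(K\log m)$ additional iterations.

The proof also gives three extensions, verified at the end of Appendix B.2.

- A maximizing policy $\pi_k$ in (2.1) satisfies $\|V^*-V^{\pi_k}\|\le4H\|V_k-V_{k-1}\|$.
- If each update has error at most $\epsilon^{\rm value}$, then $\limsup_k\|V_k-V^*\|\le12H4^K\epsilon^{\rm value}$. Inner solves therefore need only $O(\log(NmH))$ extra digits of accuracy.
- If the samples come from a biased simulator $\tilde P$, the theorem holds after adding $CH\|P-\tilde P\|_\infty$ to $\lambda$.

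### 3.3 Divergence for control

Theorem 1 might suggest that a variance argument would improve $H^2$ to $H$ in Theorem 3(a). The next result shows that it cannot.

**Theorem 4.** *Let $H$ exceed a universal constant, and let $H\le m\le cH^2/\log^2H$. There is an MDP with zero reward, at most three actions per state, and $\log N\le C\log^2H$, for which the following holds with probability at least $0.99$. There exist $V_0\ne0$ and $\mu>1$ such that OS-VI for Control satisfies $V_{2k}=\mu^{2k}V_0$ for all $k$.*

The function $V_0$ depends on the samples. It can be scaled arbitrarily close to $V^*=0$, so the true solution is not even locally stable. For
$$CH\log^2H\le m\le cH^2/\log^2H,$$
this MDP separates the two problems. With high probability, evaluation of any one fixed policy converges globally, while Control does not.

Informally, the variance bound behind Theorem 1 uses the same policy in consecutive iterations. When policies alternate, a sampling error of order $1/\sqrt m$ can be multiplied by $H$. A small group of states can then store a bit indefinitely. Many such groups store information about which transitions were sampled, and a tree turns that information into an oscillation that keeps the policies alternating.

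## 4 Conclusion

The sample sizes per pair for global convergence of OS-VI, with constant confidence, are as follows.

| Problem | Previous guarantee | Sufficient | Necessary in the worst case |
|---|---|---|---|
| PE | $\tilde O(nH^2)$ | $O(H\log n)$ | $\Omega(H\log n)$ |
| Control | $\tilde O(nH^2)$ | $O(H^2\log^2(NH))$ | $\Omega(H^2/\log^2H)$ |

The exact logarithmic factors for Control remain open. We also do not know whether $\tilde O(H)$ samples suffice for Control when $V_0$ is fixed before sampling.

## A List of appendices

- Appendix B: proofs for PE (B.1), convergence for Control (B.2), and divergence for Control (B.3).
- Appendix C: extended related work.

## B Proofs

Write $W=\gamma(\hat P-P)$. Its rows are independent and have mean zero, and $\|Wv\|\le2\|v\|$ for every $v$. Other notation is local to each subsection.

### B.1 Proofs for policy evaluation

We drop the superscript $\pi$. The matrix $R=(I-\gamma P)^{-1}$ is nonnegative and has row sums $H$. With squares taken componentwise, define
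$$\sigma^2(v)=Pv^2-(Pv)^2,\qquad |v|_x^2=\gamma^2\sigma^2(v)(x)+\|v\|^2/H,\qquad [b]^2=\|Rb^2\|.$$
Each $|\cdot|_x$ is a norm. The next lemma is a form of the total variance bound (Azar et al., 2013).

**Lemma 5.** *If $v=Rb$, then $\sum_xR(x',x)|v|_x^2\le2H[b]^2$ for every $x'$.*

**Proof.** Cauchy–Schwarz gives $\|v\|^2\le H[b]^2$. Since $\gamma Pv=v-b$,
$$\gamma^2\sigma^2(v)=-\gamma(I-\gamma P)v^2+\gamma v^2-(v-b)^2\le-\gamma(I-\gamma P)v^2+Hb^2,$$
where we maximized the scalar quadratic $\gamma v^2-(v-b)^2$ over $v$. Multiplying by $R$ gives $\gamma^2R\sigma^2(v)\le HRb^2$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 1.** We have $G=-(I-RW)^{-1}RW$ and $\rho(RW)=\rho(WR)$. It therefore suffices to show that $\rho(WR)\le\lambda/2$.

Let $K=\lceil\log_2(2n)\rceil$ and $L=\log(2n^25^{2K}/\delta)=O(\log(2n/\delta))$. For large $C$, the assumption $\lambda\le1$ implies $m\ge HL$. For fixed $v$ and $x$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
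$$|W_xv|\le\gamma\sqrt{\frac{2L\,\sigma^2(v)(x)}m}+\frac{4L}{3m}\|v\|\le2\sqrt{L/m}\,|v|_x.$$
The unit ball of a $d$-dimensional normed space has a $1/2$-net of size at most $5^d$. Hence, with probability at least $1-2\cdot5^de^{-L}$, all $v$ in a fixed $d$-dimensional subspace satisfy
$$|W_xv|\le4\sqrt{L/m}\,|v|_x.\tag{B.1}$$

Fix states $x,y$, and let $b_k=(WR)^k\mathbf 1_y$. Let $W^{(x)}$ be $W$ with row $x$ set to zero. Since $WRb=W^{(x)}Rb+(W_xRb)\mathbf 1_x$, induction shows that $b_0,\dots,b_{K-1}$ belong to
$$\operatorname{span}\big\{(W^{(x)}R)^i\mathbf 1_x,\ (W^{(x)}R)^i\mathbf 1_y:\ 0\le i<K\big\}.$$
This subspace has dimension at most $2K$ and is independent of row $x$. Apply (B.1) to its image under $R$, conditionally on the other rows, and take a union bound over $x,y$. With probability at least $1-\delta$, (B.1) holds for $v=Rb_k$, for all $x,y$ and $k<K$.

On this event, Lemma 5 gives $[b_{k+1}]\le\omega[b_k]$ with $\omega=\sqrt{32HL/m}$. Stopping the chain at its first visit to $y$ shows that $R(x,y)\le R(y,y)$, so $[b_0]^2=R(y,y)$. Thus
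$$R(x,x)\,b_K(x)^2\le[b_K]^2\le\omega^{2K}R(y,y).$$
After conjugation by $\operatorname{diag}(\sqrt{R(x,x)})$, every entry of $(WR)^K$ has modulus at most $\omega^K$. Hence $\rho(WR)\le n^{1/K}\omega\le2\omega\le\lambda/2$. ∎

**Proof of Proposition 2.** Each of $n-1$ states enters an absorbing state with probability $p=4/H\le1/2$ and otherwise stays in place. A state with empirical probability $\hat p$ contributes the eigenvalue $\gamma(\hat p-p)/(1-\gamma+\gamma\hat p)$. Its modulus is at least $7t/9$ if $\hat p\le(1-t)p$, and at least $7/2$ if $\hat p=0$.

If $m<H\log n/18$, then $\Pr(\hat p=0)\ge e^{-2pm}\ge n^{-1/2}$. Otherwise, let $t^2=H\log n/(72m)\le1/4$. The reverse Chernoff bound of Klein and Young (2015) states that
$$\Pr(\hat p\le(1-t)p)\ge e^{-9t^2pm}\qquad\text{if } p,t\le1/2\text{ and }t^2pm\ge3.$$
For large $n$, it again gives probability at least $n^{-1/2}$. In either case, the event occurs at some state with probability at least $1-(1-n^{-1/2})^{n-1}\ge0.99$. ∎

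### B.2 Proofs for convergence in control

Let $K=\lceil\log_2(2Nm)\rceil$. The key lemma concerns a window of $K$ iterations, indexed backwards in time.

**Lemma 6.** *There is a universal constant $C_1\ge1$ such that the following holds. Let $\epsilon>0$ satisfy $m\epsilon^2\ge C_1K^2$ and $\lambda:=160H\epsilon\le1$, and put $\tau=4^{-K}/2$. Let $f_0,\dots,f_{K-1}:\mathbb R^N\to\mathbb R^n$ be nonrandom $H$-Lipschitz maps with $f_0(0)=0$. With probability at least $1-e^{-m\epsilon^2/4}$, every sequence $u_0,\dots,u_K$ with*
$$\|u_i\|\le\lambda^{-i}\quad(i\le K),\qquad\|u_i-f_i(W(u_i-u_{i+1}))\|\le\tau\quad(i<K)\tag{B.2}$$
*satisfies $\|u_0\|\le1/4$.*

**Proof.** We will reconstruct the sequence from zero by successive approximation, correcting any row on which the approximation fails. The reconstruction depends on the samples of the corrected rows only through a short record. This will force the number of corrected rows to grow geometrically, which is impossible if there is a correction at the first step.

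Note that $1/\epsilon\le\sqrt m\le2^K$. For $0\le J<K$, define
$$\mathcal C_J=\{(i,j):i,j\ge0,\ i+j\le J\},\qquad c_{ij}=\lambda^{-i-1}4^{1-j}.$$
Let $\lfloor\cdot\rfloor_{ij}$ denote rounding down to a multiple of $\epsilon c_{ij}$.

*Step 1: concentration for all records.* Fix $J$ and a set $\mathcal S$ of $s$ rows. A *record* is an array $\psi_{ij}(z)\in\epsilon c_{ij}\mathbb Z$, indexed by $(i,j)\in\mathcal C_J$ and $z\in\mathcal S$, such that
$$|\psi_{i0}(z)|\le2c_{i0},\qquad|\psi_{ij}(z)-\psi_{i,j-1}(z)|\le25\epsilon c_{ij}\quad(j\ge1).$$
There are at most $T^s$ records, where $T=(5/\epsilon)^K51^{K^2}=e^{O(K^2)}$.

The *replay* of a record starts from $u_i^0=0$ for all $i$. For $(i,j)\in\mathcal C_J$, in increasing order of $j$, it sets
$$q_i^j=u_i^j-u_{i+1}^j,\qquad
\zeta_i^j(z)=\begin{cases}\psi_{ij}(z),&z\in\mathcal S,\\ \lfloor W_zq_i^j\rfloor_{ij},&z\notin\mathcal S,\end{cases}
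\qquad u_i^{j+1}=f_i(\zeta_i^j).\tag{B.3}$$
This is well defined because cell $(i,j)$ uses only cells $(i,j-1)$ and $(i+1,j-1)$. The replay is independent of the rows of $W$ in $\mathcal S$.

For $z\in\mathcal S$, let
$$t(z)=\max\frac{|W_z(q_i^{j+1}-q_i^j)|}{\epsilon c_{ij}}.$$
The maximum is over $i,j\ge0$ with $(i,j+1)\in\mathcal C_J$ and $\|q_i^{j+1}-q_i^j\|\le c_{ij}$. An empty maximum is zero.

For fixed vectors with $\|v_z\|\le1$, Hoeffding's inequality for the $ms$ samples gives
$$\Pr\Big(\sum_{z\in\mathcal S}W_zv_z>\epsilon s\Big)\le e^{-m\epsilon^2s/2}.\tag{B.4}$$
Condition on the rows outside $\mathcal S$, and take a union bound over one cell and one sign for each row of $\mathcal S$. Then take a union bound over $J$, $\mathcal S$ and the record. We obtain that every replay satisfies
$$\sum_{z\in\mathcal S}t(z)\le|\mathcal S|,\tag{B.5}$$
except with probability at most
$$K\sum_{s\ge1}\big(2K^2NTe^{-m\epsilon^2/2}\big)^s\le e^{-m\epsilon^2/4},$$
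provided that $C_1$ is large enough. We assume (B.5) from now on. The rest of the proof is deterministic.

*Step 2: reconstruction.* Take any sequence satisfying (B.2), and put $q_i=u_i-u_{i+1}$. Run the recursion (B.3) on $\mathcal C_{K-1}$ with the following rule for $\zeta$. Call row $z$ *corrected at $(i,j)$* if
$$|W_z(q_i-q_i^j)|>4\epsilon c_{ij}.$$
Set $\zeta_i^j(z)=\lfloor W_zq_i\rfloor_{ij}$ in that case, and $\zeta_i^j(z)=\lfloor W_zq_i^j\rfloor_{ij}$ otherwise. We claim that
$$\|u_i^j-u_i\|\le\lambda^{-i}4^{-j},\qquad\|q_i^j-q_i\|\le c_{ij}/2,\qquad\|\zeta_i^j-Wq_i\|\le5\epsilon c_{ij}.\tag{B.6}$$
The third bound holds by construction. The first holds for $j=0$ by (B.2), and for later indices because
$$\|u_i^{j+1}-u_i\|\le5H\epsilon c_{ij}+\tau=\tfrac12\lambda^{-i}4^{-j-1}+\tau\le\lambda^{-i}4^{-j-1}.$$
The second follows from the first.

Let $\mathcal S_J$ be the set of rows corrected somewhere in $\mathcal C_J$, and let $s_J=|\mathcal S_J|$. These sets increase with $J$. By (B.6),
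$$\|\zeta_i^0\|\le(1+5\epsilon)c_{i0},\qquad\|\zeta_i^j-\zeta_i^{j-1}\|\le25\epsilon c_{ij},\qquad\|q_i^{j+1}-q_i^j\|\le c_{ij}.$$
So the values of $\zeta$ on $\mathcal C_J\times\mathcal S_J$ form a record. Its replay is exactly the reconstruction on $\mathcal C_J$, and no increment is excluded from the maximum defining $t$. Writing $t_J$ for this function $t$, we have $\sum_{z\in\mathcal S_J}t_J(z)\le s_J$.

*Step 3: counting corrected rows.* Let $z$ be corrected at $(i,j)\in\mathcal C_J$, and put $d=K-1-J$. Apply $W_z$ to
$$q_i-q_i^j=\sum_{l=1}^d(q_i^{j+l}-q_i^{j+l-1})+(q_i-q_i^{j+d}),$$
and divide by $\epsilon c_{ij}$. Using (B.6) for the last term, we get
$$4<\sum_{l=1}^d4^{1-l}t_{J+l}(z)+4^{-d}/\epsilon.$$
Summing over $z\in\mathcal S_J\subseteq\mathcal S_{J+l}$ gives
$$4s_J\le\sum_{l=1}^d4^{1-l}s_{J+l}+4^{-d}N/\epsilon.$$
By induction on $d$, we have $s_J\le2^{-d}N/(4\epsilon)$. Indeed, the induction hypothesis bounds the right side by
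$$\frac{2^{-d}N}{\epsilon}\Big(\sum_{l=1}^d2^{-l}+2^{-d}\Big)=\frac{2^{-d}N}{\epsilon}.$$
In particular, $s_0\le2^{-K-1}N/\epsilon<1$. No row is corrected at $(0,0)$, so $\zeta_0^0=0$ and $u_0^1=f_0(0)=0$. Now (B.6) gives $\|u_0\|\le1/4$. ∎

We must apply Lemma 6 at infinitely many scales of the error. The next lemma reduces them to finitely many. Define the action gaps and the associated value map by
$$g(x,a)=V^*(x)-r(x,a)-\gamma P_{x,a}V^*,\qquad F_g(\xi)=V^*(\xi-g,P).$$
The gaps are nonnegative and vanish for some action at every state. Any $g$ with these two properties has $F_g(0)=0$. The value $F_g(\xi)$ is $H$-Lipschitz in both $\xi$ and $g$.

**Lemma 7.** *With the parameters of Lemma 6, there are gap functions $g_\kappa$, $\kappa>0$, of which only $e^{O(K^2)}$ are distinct, such that*
$$\|F_{g/\kappa}(\xi)-F_{g_\kappa}(\xi)\|\le\tau/2\qquad\text{whenever }\|\xi\|\le4\lambda^{-K}.$$

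**Proof.** Put $M=9H\lambda^{-K}$. Let $g_\kappa$ be $\min\{g/\kappa,M\}$ rounded down to a multiple of $\tau/(2H)$.

For any gap function, the optimal values are at most $H\|\xi\|$ in modulus. An action with gap at least $M$ has action value at most $H\|\xi\|-M<-H\|\xi\|$, so it is never maximizing. Truncation therefore leaves the value unchanged, and rounding changes it by at most $\tau/2$.

Every coordinate of $g_\kappa$ is monotone in $\kappa$, so there are at most $1+2NMH/\tau$ distinct functions. This is $e^{O(K^2)}$ because $N,H,1/\lambda\le2^K$. ∎

**Proof of Theorem 3.** Let $\epsilon=\lambda/(160H)$ and $e_k=V_k-V^*$. The expression in braces in (2.1) equals $r+\gamma PV_k+W(V_k-V_{k-1})$. Subtracting $V^*$ and rescaling gives, for every $\kappa>0$,
$$e_k/\kappa=F_{g/\kappa}\big(W(e_k-e_{k-1})/\kappa\big).\tag{B.7}$$
Since $S^*$ is $2H$-Lipschitz and fixes $V^*$, we also have $\|e_k\|\le2H\|e_{k-1}\|$.

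(a) Apply Lemma 6 with $f_0=\dots=f_{K-1}=F_{g_\kappa}$, once for each distinct $g_\kappa$. For large $C$, all these applications succeed with probability at least $1-\delta/2$. We claim that every trajectory then satisfies
$$\|e_k\|\le\max_{1\le i\le K}\lambda^i\|e_{k-i}\|\qquad(k\ge K).\tag{B.8}$$
Suppose that this fails at $k$. Let $\kappa$ be the integer power of two in $[\|e_k\|,2\|e_k\|)$, and set $u_i=e_{k-i}/\kappa$. The failure of (B.8) gives $\|u_i\|\le\lambda^{-i}$. Equation (B.7) and Lemma 7 give the second condition in (B.2). But $\|u_0\|>1/2$, contradicting Lemma 6.

By (B.8) and induction,
$$\lambda^{-k}\|e_k\|\le\max_{i<K}\lambda^{-i}\|e_i\|\le(2H/\lambda)^K\|e_0\|\le m^{K/2}\|e_0\|.$$

(b) We may assume $e_0\ne0$. By (B.8), it suffices to treat $1\le k<K$. Suppose that $k$ is the first index with $\|e_k\|>\lambda^k\|e_0\|$, and choose $\kappa$ as above. Set $u_i=e_{\max\{k-i,0\}}/\kappa$. Take $f_i=F_{g_\kappa}$ for $i<k$, and the constant map $f_i\equiv e_0/\kappa$ for $i\ge k$. Again (B.2) holds and $\|u_0\|>1/2$.

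Here $\kappa$ is a power of two between $\lambda^K\|e_0\|$ and $2(2H)^K\|e_0\|$. Since $e_0$ is nonrandom, the maps come from a nonrandom list of $O(K^3)$ sequences. Lemma 6 and a union bound exclude all of them with probability at least $1-\delta/2$. ∎

**The three extensions.** The policy $\pi_k$ is optimal for dynamics $P$ and reward $r+W(V_k-V_{k-1})$, which gives the policy bound.

With update errors, (B.7) holds up to $3H\epsilon^{\rm value}/\kappa$. This is at most $\tau/2$ whenever $\|e_k\|\ge12H4^K\epsilon^{\rm value}$. So (B.8) holds at every such $k\ge K$, which gives the bound on the limit superior.

For a biased simulator, take $\epsilon\ge2\|P-\tilde P\|_\infty$. The mean of $W$ was used only in (B.4), whose right side becomes $e^{-m\epsilon^2s/8}$. Only the constants change.

### B.3 Proof of divergence in control

**Proof of Theorem 4.** With zero reward, $V_k=\mu^kU_{k\bmod2}$ is an OS-VI trajectory if and only if, for $t\in\{0,1\}$,
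$$U_t(x)=\gamma\max_a\big\{\hat PU_t+\mu^{-1}(P-\hat P)U_{1-t}\big\}(x,a).\tag{B.9}$$
We build an MDP in which (B.9) has a nonzero solution with $\mu>1$, with probability at least $1/200$. A disjoint union of 1000 copies then proves the theorem, with $U=0$ on all but one successful copy.

Set
$$\theta=\frac{\sqrt m\log H}{H},\quad p=\frac{\theta}{\log^2H},\quad\eta=\frac1{\sqrt{pm}},\quad q=10^{-3},\quad h=\lceil10\log H\rceil,\quad A=2^{-h-2}.$$
Note that $\theta\le\sqrt c$. All $o(\cdot)$ terms below are uniform as $H\to\infty$ and $\theta\to0$. Since $m\ge H$,
$$p=o(1),\qquad\frac1H\le\eta=o(1),\qquad\frac1{pH}=\frac{\log H}{\sqrt m}=\eta\sqrt\theta=o(\eta).\tag{B.10}$$

*Step 1: the MDP.* There is an absorbing sink, where $U=0$, and three kinds of components.

- **Tree.** The tree has depth $h$ and root $x_0$. Each internal node has one action, which moves uniformly to one of its $10m$ children.
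- **Relays.** A relay of gain $b$ from $x$ is a state that moves to $x$ with probability $b/\gamma$ and otherwise to the sink. The state $x_1$ is a relay of gain $\sqrt A$ from $x_0$. The state $E_0$ has gain $\sqrt A$ from $x_1$, and $E_1$ has gain $A$ from $x_0$. The state $D_t$ is a copy of $E_t$ with its gain multiplied by $1-q+q\eta/50$.
- **Latches.** Each leaf belongs to its own latch, which has two halves $t\in\{0,1\}$. Half $t$ has three states $s,y,y'$. The leaf is the state $y$ of half 1.

Within half $t$, the state $s$ moves to $y$ with probability $p$ and otherwise to $y'$. Both $y$ and $y'$ have two deterministic actions, leading to $s$ and to $D_t$. The state $y$ also has a *mixing action*, which leads to the state $\bar s$ with probability $q$ and otherwise to $E_t$. A bar always refers to the other half of the same latch.

With probability $1-o(1)$, every relay sample goes to the sink, since $m\sqrt A=o(1)$. There are $e^{O(\log^2H)}$ mixing actions. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy
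$$|\hat q-q|=O(\log H/\sqrt m)=o(\eta).$$
We work on these two events.

Call a latch *good* if $\eta p\le p-\hat p\le2\eta p$ in both halves. The standard deviation of $\hat p$ is $\eta p\sqrt{1-p}$, and $pm\to\infty$. A standard normal variable lies in $[1,2]$ with probability greater than $0.135$. By the central limit theorem, each latch is good with probability at least $1/60$.

*Step 2: the relays.* Let $(\mu,\beta)\in[1,2]\times[-\frac14,\frac14]$, and provisionally give the root the values $(U_0,U_1)(x_0)=(\beta+1,\beta-1)$. At a relay of gain $b$ from $x$, (B.9) reads $U_t=(b/\mu)U_{1-t}(x)$.

For a state $x$ in half $t$, and for $x\in\{E_t,D_t\}$, write $x^+=U_t(x)$ and $x^-=U_{1-t}(x)$. We omit the index $t$. The relay equations give
$$(E^+,E^-)=A\mu^{t-2}(\beta+1,\beta-1),\qquad D^\pm=(1-q+q\eta/50)E^\pm.$$
In particular, $E^+$ and $-E^-$ lie in $[3A/16,5A/4]$.

*Step 3: the latches.* In each half, (B.9) consists of the equations
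$$\begin{aligned}
s^\pm&=\gamma\big[\hat py^\pm+(1-\hat p)y'^\pm+\mu^{-1}(p-\hat p)(y^\mp-y'^\mp)\big],\\
y'^\pm&=\gamma\max\{s^\pm,D^\pm\},\qquad y^\pm=\gamma\max\{s^\pm,D^\pm,I^\pm\},
\end{aligned}$$
where the mixing action contributes
$$I^\pm=(1-\hat q)E^\pm+\hat q\,\bar s^\mp+\mu^{-1}(q-\hat q)(\bar s^\pm-E^\mp).\tag{B.11}$$
If $\bar s^\pm=O(A)$, then
$$I^\pm=(1-q)E^\pm+q\bar s^\mp+o(\eta A).\tag{B.12}$$
If also $\bar s^+\le2A$, this gives $I^-<0$.

Every latch has the *off solution*, given in both halves by
$$y^+=y'^+=\gamma D^+,\qquad s^+=\gamma^2D^+,\qquad s^-=y^-=y'^-=0.$$
The equations for $s^\pm$ hold by substitution. The maxima are correct because $D^-,I^-<0$ and, by (B.12), $I^+=(1-q)E^++o(\eta A)<D^+$.

A good latch also has an *on solution*. In both halves, set
$$y^+=\gamma I^+,\qquad y'^+=\gamma s^+,\qquad y^-=y'^-=\gamma s^-.$$
With $\Lambda=1-\gamma^2+\gamma^2\hat p$, the equations for $s^\pm$ become
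$$s^+=(1-\alpha)I^+,\qquad s^-=\nu I^+,\qquad\text{where }\alpha=\frac{1-\gamma^2}{\Lambda},\quad\nu=\frac{\gamma^2(p-\hat p)}{\mu\Lambda}.$$
By (B.10) and goodness, $\Lambda=p(1+o(1))$, $0<\alpha=o(\eta)$, and $\nu\in[\eta/3,3\eta]$.

Substituting in (B.11) gives two linear equations for $I^+$ and $\bar I^+$, with off-diagonal coefficients $o(1)$. They have a unique solution, which is continuous in $(\mu,\beta)$ and satisfies $I^+=(1-q)E^++o(A)\in[A/6,2A]$. Consequently,
$$\eta A/18\le s^-\le6\eta A.$$
Since $0\le D^+-(1-q)E^+\le q\eta A/40$ and $I^+-s^+=o(\eta A)$, equation (B.12) yields
$$D^+<s^+<I^+\le D^++7q\eta A.$$
Also $D^-,I^-<0<s^-$. All maxima are therefore attained as prescribed.

Define $\Sigma=(U_0+U_1)/2$ and $\Delta=(U_0-U_1)/2$. We have established three facts about the leaves.

1. All leaf values lie in $[0,2A]$ and are continuous in $(\mu,\beta)$.
2. All off leaves have the same value $\Delta=-\gamma D_1^+/2\ge-A$.
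3. Switching a good latch on increases $\Delta$ at its leaf by $\frac\gamma2(s^--I^++D^+)\ge\eta A/50$.

*Step 4: the tree.* At an internal node $x$, (B.9) is equivalent to
$$\Sigma(x)=\gamma\big[(1-\mu^{-1})\hat P_x+\mu^{-1}P_x\big]\Sigma,\qquad
\Delta(x)=\gamma\big[(1+\mu^{-1})\hat P_x-\mu^{-1}P_x\big]\Delta.$$
Solve these equations upwards from the leaves, and call the resulting root values $\Sigma_0$ and $\Delta_0$. The first bracket is a probability vector, so $|\Sigma_0|\le2A<1/4$.

Write $\Delta_0=\sum_\ell w_\ell(\mu)\Delta(\ell)$, where $w_\ell(\mu)$ is the product of the coefficients along the path to leaf $\ell$. These weights sum to $\gamma^h$. At $\mu=2$, each row of coefficients has $\ell_1$-norm at most 2, so $|\Delta_0|\le2^hA<1$.

At $\mu=1$, at least nine tenths of the children of each node are unsampled. Each row of coefficients thus has $\ell_1$-norm at least $2.8\gamma\ge2.5$. The positive weights $w_\ell(1)$ therefore sum to at least $2.5^h/2$.

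Switch on exactly the good latches with $w_\ell(1)>0$, and keep this choice for all $(\mu,\beta)$. Goodness is independent of the samples at internal nodes. The fraction of positive weight that is switched on lies in $[0,1]$ and has mean at least $1/60$. It is therefore at least $1/120$ with probability at least $1/120$. In that case, at $\mu=1$,
$$\Delta_0\ge-A+\frac{\eta A}{50}\cdot\frac{2.5^h}{240}>1,$$
because $\eta\ge1/H$ and $A\,2.5^h\ge H^2/4$.

*Step 5: consistency at the root.* Consider the continuous map $(\mu,\beta)\mapsto(1-\Delta_0,\ \beta-\Sigma_0)$. Its first component is negative at $\mu=1$ and positive at $\mu=2$. Its second component is negative at $\beta=-1/4$ and positive at $\beta=1/4$. By the Poincaré–Miranda theorem, a continuous map on a rectangle with these boundary signs has a zero, and here the zero has $\mu>1$.

At this zero, the root values computed from the tree equal those assigned in Step 2. Hence (B.9) holds at every state and $U_0\ne0$. The construction succeeds with probability at least $1/120-o(1)\ge1/200$, and $\log N=O(h\log m)=O(\log^2H)$. ∎

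## C Extended related work

**Planning with an approximate model.** Rakhsha et al. (2024) correct the model by maximum entropy estimation. Their bounds use $\mathrm{KL}(P\|\hat P)$, which is infinite when a successor is unsampled. De La Vega and Farahmand (2026) modify OS-VI so that it converges for every model. Their query bound is $O(H\log H\log(1/\varepsilon))$ when $\|P-\hat P\|_\infty$ is of order one, as it can be here. They also report that OS-VI performs well in a PE experiment with $16H$ samples per state, which is consistent with Theorem 1.

**Variance reduction.** The method of Jin et al. (2024) already reaches a prescribed accuracy with polylogarithmically many exact queries and $\tilde O(H^2)$ fresh samples per pair. Jin et al. (2025) reuse samples by randomly perturbing the solutions of subproblems. Theorem 3 differs in covering a single deterministic map, all initial functions, and infinitely many iterations. Theorem 4 is a lower bound for OS-VI, and does not apply to arbitrary algorithms with the same information.

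**Tools.** Agarwal et al. (2020) use leave-one-out arguments for empirical MDPs. Li et al. (2020) analyze plug-in evaluation with $\tilde O(H)$ samples through a higher-order variance expansion. Those works bound the error of the model's own solution. Theorem 1 uses related ideas to bound a spectral radius.

The union bound over records in Lemma 6 follows the description-length method of Dwork et al. (2015). Correcting only those answers that a reconstruction gets wrong is an idea familiar from Hardt and Rothblum (2010). Zrnic and Hardt (2019) handle arbitrarily long interactions with analysts that are assumed to be contractive. The map $S^*$ need not be contractive, and the count of corrected rows in Lemma 6 takes the place of that assumption.
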